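# The Chvátal rank of the edge coloring polyhedron of a 3-regular graph

Claude

*Autonomous unpublished manuscript*

Nemhauser and Park treated edge coloring as the problem of covering edges by maximal matchings, and showed that odd circuit constraints determine the chromatic index of a 3-regular graph. We measure how far these constraints are from describing the underlying polyhedron. For every simple 3-regular graph with a sufficiently large number $n$ of nodes, the polyhedron has $2^{2^{\Theta(n)}}$ facets and its linear programming relaxation has Chvátal rank $2^{\Theta(n)}$. If the chromatic index is 4, the same holds for the face of optimal colorings. If it is 3, the set of optimal fractional colorings has rank at most $3^{n/4+o(n)}$. Disjoint copies of $K_4$ attain this bound, and for prisms this rank is $2^{n/3+o(n)}$.

*edge coloring, integer programming, cutting planes*

## 1. Introduction

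A *cover* of a graph $G=(V,E)$ is a family of maximal matchings whose union is $E$. The least size of a cover is the *chromatic index* $\chi(G)$. Throughout, $G$ is simple and 3-regular with $n$ nodes, so $\chi(G)$ is 3 or 4 by Vizing's theorem [16]. Let $A$ be the incidence matrix of edges versus maximal matchings. It has $3n/2$ rows and $N\le 2^{3n/2}$ columns. Put

$$Q(G)=\{x:\ Ax\ge 1,\ x\ge 0\},\qquad Q^*(G)=\{x\in Q(G):\ 1x=\chi(G)\}.$$

The integer hull $P(G)$ of $Q(G)$ is the *edge coloring polyhedron*. The integer hull $P^*(G)$ of $Q^*(G)$ is the face of $P(G)$ spanned by the optimal covers. When $\chi(G)=3$, $Q^*(G)$ is the set of optimal solutions of the linear programming relaxation.

The *closure* $R'$ of a rational polyhedron $R$ is obtained by adding $cx\ge\lceil c_0\rceil$ for every valid inequality $cx\ge c_0$ with $c$ integral. We write $R^{(r)}$ for the result of $r$ such rounds. The *Chvátal rank* of $R$ is the least $r$ for which $R^{(r)}$ is the integer hull $R_I$.

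Nemhauser and Park [13] added to $Q(G)$ the *odd circuit constraints*, which require the matchings that meet an odd circuit to have total weight at least 3. They proved that the minimum of $1x$ then exceeds 3 whenever $\chi(G)=4$. These constraints are valid for $Q(G)'$, so two rounds always yield $1x\ge\chi(G)$. They pointed out that this does not give a description of $P(G)$, and their experiments on 3-colorable graphs indicated that much is missing.

Lee and Leung [12] compared this formulation with another one, and Hansen, Labbé and Schindl [10] studied facets of its analogue for node coloring. We know of no earlier unbounded lower bound on the rank of $Q(G)$ for 3-regular graphs. For polytopes in $[0,1]^N$ the rank is $O(N^2\log N)$, see Eisenbrand and Schulz [8]. Lower bounds for several combinatorial problems were given by Chvátal, Cook and Hartmann [4], and Rothvoß and Sanità [14] constructed polytopes of rank $\Omega(N^2)$. These results leave open whether the rank of $Q(G)$ is governed by the number of rows or by the exponentially larger number of columns.

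In this paper we show that it is exponential in $n$ for every large 3-regular graph. Section 2 relates rank to the size of coefficients. Section 3 finds a common face in the edge coloring polyhedra of all 3-regular graphs of a given order. Section 4 shows that this face encodes arbitrary homogeneous $0,\pm1$ systems of exponential size, and deduces the general bounds. Sections 5 and 6 treat $Q^*(G)$ when $\chi(G)=3$ and determine the base of the exponential, both in the worst case and for prisms. All logarithms are to base 2.

## 2. Rank and coefficients

The *height* of an integral system $Cx\ge d$ is the largest absolute value of an entry of $C$. The *spread* of a facet of a polytope of positive dimension is the ratio of its largest to its smallest positive slack at the vertices. It does not depend on the inequality chosen to represent the facet.

The first proposition uses the standard estimate for the growth of coefficients under rounding, see [4] and Schrijver [15].

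**Proposition 1.** *Let $R$ be $Q(G)$ or $Q^*(G)$, possibly strengthened by an integral system of height at most $H$, $H\ge1$, that is valid for its integer hull. Suppose that $R_I$ has a bounded face $F$ whose vertices are covers of size at most 4, and that $F$ has a facet of spread at least $2^L$. Then every integral system defining $R_I$ has height at least $2^{L-3}$, and the rank of $R$ is at least $(L-3-\log H)/\log N$.*

**Proof.** Some inequality $\pi x\ge\pi_0$ of a defining system is tight on the facet but not on $F$. Its slacks at the vertices of $F$ are integers, so one of them is at least $2^L$. This slack equals $\pi(x-y)$ for two vertices $x,y$ of $F$. Hence $8\|\pi\|_\infty\ge2^L$.

It remains to show that one round multiplies the height by at most $N$. By linear programming duality, every cut for an integral system $Cx\ge d$ is implied by a cut $uCx\ge\lceil ud\rceil$, where $uC$ is integral and $u\ge0$ has at most $N$ nonzero entries. This cut is the sum of $\lfloor u\rfloor Cx\ge\lfloor u\rfloor d$ and the cut with multipliers $u-\lfloor u\rfloor$. The latter has at most $N$ times the height of the system. □

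The converse uses bit scaling, as in [8]. We also use the fact that $F'=F\cap R'$ for every face $F$ of a rational polyhedron $R$, see [15, Chapter 23]. Note that a valid inequality $cx\ge c_0$ for $P(G)$ has $c\ge0$.

**Proposition 2.** *If $cx\ge c_0$ is valid for $P(G)$, and $c$ is integral with entries less than $2^b$, $b$ a nonnegative integer, then the inequality is valid for $Q(G)^{(3nb)}$.*

**Proof.** For $U\subseteq E$ let $f(U)$ be the least cost, under $c$, of a family of maximal matchings whose union contains $U$. The function $f$ is monotone and subadditive. For integers $g\ge0$ consider

$$I(U,g):\qquad \sum_M f(M\cap U)\,x_M\ge f(U)-g .$$

Since $f(M)\le c_M$ and $f(E)\ge c_0$, it suffices to show that every $I(U,0)$ holds after $3nb$ rounds. We use induction on $b$, the case $b=0$ being trivial.

The function $\bar f$ belonging to $\lfloor c/2\rfloor$ satisfies $2\bar f(U)\le f(U)\le2\bar f(U)+|U|$. Thus every $I(U,|U|)$ holds after $r=3n(b-1)$ rounds. We claim that $I(U,g)$ holds after $r+2s$ rounds whenever $|U|-g\le s$. The case $s=0$ has just been proved, and $s=3n/2$ gives the result.

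Let $|U|-g=s+1$ and $R=Q(G)^{(r+2s)}$. Then $I(U,g+1)$ is valid for $R$. Let $F$ be the face on which it is tight. Take any maximal matching $M_0$ with $W=M_0\cap U\neq\emptyset$. The inequality $I(U\setminus W,g)$ is also valid for $R$, and $f(U\setminus W)\ge f(U)-f(W)$. Subtracting, we obtain on $F$

$$f(W)\,x_{M_0}\le\sum_M\big[f(M\cap U)-f(M\cap (U\setminus W))\big]x_M\le f(W)-1 .$$

So $x_{M_0}<1$ on $F$, and $x_{M_0}=0$ on $F'$. This applies to every $M_0$ that meets the nonempty set $U$, and therefore $F'=\emptyset$. Hence $I(U,g+1)$ is strict on $R'$, and one more round gives $I(U,g)$. □

## 3. A common face

For a tripartite graph $\Gamma$, let $T(\Gamma)$ be the convex hull of the edge incidence vectors of its triangles. If each part has at most $q$ nodes, then $T(\Gamma)$ is a face of $T(K_{q,q,q})$. Here and below we disregard coordinates that are fixed at 0 or 1.

Consider a proper edge coloring of $G$ with colors $1,\dots,\kappa$, where $\kappa$ is 3 or 4. An *$ij$-switch* is a component of the subgraph colored $i$ and $j$, together with two adjacent *marked* edges of this component, each of which is adjacent to edges of all the colors other than $i$ and $j$. When $\kappa=3$, every such component gives a switch. To *flip* a switch is to exchange its two colors.

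**Proposition 3.** *Suppose that a coloring has pairwise node-disjoint switches, $t\ge1$ of each of the types 31, 12 and 23, and in addition one of type 14 if $\kappa=4$. Then $T(K_{q,q,q})$ with $q=2^t$ is a face of $P(G)$, and its vertices are covers of size $\kappa$.*

**Proof.** Let $\alpha,\beta,\gamma\in\{0,1\}^t$ specify which switches of types 31, 12 and 23, respectively, are flipped. A flip changes no edge that meets another switch, so each choice gives a proper coloring. Class 1 depends only on $(\alpha,\beta)$, class 2 on $(\beta,\gamma)$ and class 3 on $(\gamma,\alpha)$, while class 4 is fixed. Extend the classes to maximal matchings $M_1(\alpha,\beta)$, $M_2(\beta,\gamma)$, $M_3(\gamma,\alpha)$ and, if $\kappa=4$, $M_4$.

In each of these colorings a marked edge is adjacent to every color but its own. Hence the extensions add no marked edges. In particular, all these matchings are distinct.

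Set all other variables to zero, and consider an integer point of the resulting face. Let $n_i$ be the total weight of the matchings with subscript $i$. The marked edges force

$$n_3+n_1\ge2,\qquad n_1+n_2\ge2,\qquad n_2+n_3\ge2,$$

and $n_4\ge1$ if $\kappa=4$. Thus $1x\ge\kappa$ on this face, with equality only if every $n_i$ is 1. In that case the marked edges are all covered only if the chosen matchings agree on $\alpha$, $\beta$ and $\gamma$. Conversely, matchings that agree form a cover. So the integer points with $1x=\kappa$ are exactly the triangles $(\alpha,\beta,\gamma)$. □

To find switches we use a theorem of Edwards et al. [7, Theorem 8]: in a graph of maximum degree at most 3, every coloring of a matching with colors from $\{1,2,3,4\}$ extends to a proper edge coloring with these colors.

**Proposition 4.** *For $n$ sufficiently large, every 3-regular graph satisfies the hypothesis of Proposition 3 with $\kappa=4$ and $t=\Omega(n)$.*

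**Proof.** Fix a node $v$ and let $\{i,j,k,l\}=\{1,2,3,4\}$. We first choose a set $U$ containing $v$ and properly color the edges that meet $U$, so that $U$ contains an $ij$-switch. There are 3 cases.

1. The component of $v$ is $K_4$ or $K_{3,3}$. Let $U$ be its node set. Color a Hamilton circuit alternately $i$ and $j$, one chord $k$, and the remaining chords $l$. Mark the two circuit edges at one end of the chord colored $k$.

2. Case 1 fails and $v$ lies in a triangle $U$. Write $U=\{u,y,w\}$, where the edges leaving $U$ at $u$ and $w$ have different outer ends. Color these two edges $l$. Color $uw$ and the edge leaving at $y$ with $k$. Color $uy$ with $i$ and $yw$ with $j$, and mark them.

3. Cases 1 and 2 fail. Then $v$ has two neighbors $u,w$ with at most one common neighbor besides $v$, since otherwise its component is $K_{3,3}$. Let $U=\{u,v,w\}$. Color $uv$ with $i$ and $vw$ with $j$, and mark them. Color the third edge at $v$ with $k$. At each of $u$ and $w$ color the other two edges $k$ and $l$, using different colors at a common neighbor.

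In every case at most one node $z\notin U$ has two or more neighbors in $U$. If there is one, add it to $U$. If $z$ has an uncolored edge $zz'$, at most three colors are forbidden for it, so we can color it. Now only $z'$ can be an outside node with two neighbors in $U$, and we repeat. The number of edges leaving $U$ starts at 5 or less and decreases at each step, so there are at most four steps. At the end $U$ lies within distance 5 of $v$, and the edges leaving $U$ have distinct outer ends.

Choose greedily $\Omega(n)$ nodes at pairwise distance at least 13. Carry out this construction at each of them, with the types required by Proposition 3. Delete the sets $U$, but keep each leaving edge as a pendant edge with a new end. These colored edges form a matching, so their coloring extends by the theorem just quoted. Restoring the sets $U$ gives the desired coloring. □

## 4. Bounds for all 3-regular graphs

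The cone over $T(K_{q,q,q})$ is the cone of line sums of nonnegative three-way tables. Eriksson et al. [9] showed that its number of facets is exponential in $q$. De Loera and Onn [6] showed that the tables with prescribed line sums can form any rational polytope, and Billera and Sarangarajan [3] proved a universality theorem for faces of traveling salesman polytopes. We need a statement of the same kind about valid inequalities.

Given real weights $\pi$ on the edges of $\Gamma$, the *value* of a triangle is the sum of its three weights. Every affine function on $T(\Gamma)$ arises in this way.

**Proposition 5.** *Let $B$ be a $0,\pm1$ matrix with $r$ columns, $s$ nonzero entries and no zero row. There is a tripartite graph $\Gamma(B)$, with at most $2(r+s)$ nodes in each part and with special triangles $\sigma_1,\dots,\sigma_r$, that has the following property. There are weights giving each $\sigma_j$ the value $\xi_j$, and all other triangles the value 0, if and only if $B\xi=0$.*

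**Proof.** We construct a digraph and a list of circuits in it. A circuit may traverse an arc in either direction.

For each column $j$ take nodes $a_j,b_j$ and two arcs $e_j,e_j'$ from $a_j$ to $b_j$. List the circuit $C_j$ that traverses $e_j'$ forward and $e_j$ backward.

For each row, visit the columns of its support in cyclic order. Cross from $a_j$ to $b_j$ if the entry is $+1$ and from $b_j$ to $a_j$ if it is $-1$. Join each exit node to the next entry node by a new arc. List two *row circuits*, one crossing on the arcs $e_j$ and the other on the arcs $e_j'$.

The three parts of $\Gamma(B)$ are the nodes, the arcs and the listed circuits, and adjacency means incidence. Its triangles are the triples $(v,e,C)$ with $v$ an end of $e$ and $e$ in $C$. Put $\sigma_j=(b_j,e_j',C_j)$.

Suppose that weights $\pi$ give the stated values. For an arc $e$ with tail $e^-$ and head $e^+$, put $w(e)=\pi(e^+,e)-\pi(e^-,e)$. Let $w(C)$ be the sum of the $w(e)$ around $C$, signed by the direction of traversal. For each $e\in C$, subtract the value of $(e^-,e,C)$ from that of $(e^+,e,C)$, and sum with the same signs. The weights on edges at $C$ cancel, and the result is $w(C)$. Hence

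$$\xi_j=w(e_j')-w(e_j), \tag{1}$$

and $w(C)=0$ for every row circuit. Subtracting the equations for the two circuits of each row gives $B\xi=0$.

Conversely, let $B\xi=0$. Put $\pi(b_j,e_j')=\xi_j$, and give weight 0 to all other edges between nodes and arcs and to all edges at the $C_j$. Each row circuit $C$ has $w(C)=0$, so there is a function $\phi$ on its nodes with $\phi(e^+)-\phi(e^-)=w(e)$ for $e\in C$. Put $\pi(v,C)=-\phi(v)$ and $\pi(e,C)=\phi(e^-)$. All triangles now have the required values. □

Propositions 3, 4 and 5 together give the following theorem.

**Theorem 1.** *There is an $\varepsilon>0$ with the following property. Let $G$ be a 3-regular graph with $n$ sufficiently large, and let $B$ be a $0,\pm1$ matrix with $r\le 2^{\varepsilon n}$ columns and at most $2^{\varepsilon n}$ nonzero entries. Then $P(G)$ has a bounded face $F$, whose vertices are covers of size 4, with $r$ special vertices such that*

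$$\{\xi\ge0:\ B\xi=0\}$$

*is exactly the set of slack vectors, at the special vertices, of the inequalities that are valid for $F$ and tight at all its other vertices. If $\chi(G)=4$, then $F$ is a face of $P^*(G)$.*

**Theorem 2.** *For every 3-regular graph $G$ with $n$ sufficiently large,*

(a) *$P(G)$ has $2^{2^{\Theta(n)}}$ facets;*

(b) *the least height of an integral system defining $P(G)$ is $2^{2^{\Theta(n)}}$;*

(c) *the rank of $Q(G)$ is $2^{\Theta(n)}$, with or without the odd circuit constraints.*

*If $\chi(G)=4$, the same holds for $P^*(G)$ and $Q^*(G)$. The implied constants are absolute.*

**Proof.** The extreme rays of the cone of nonnegative affine functions on $F$ correspond to the facets of $F$. The functions that vanish at all nonspecial vertices form a face of this cone. So each extreme ray $\xi$ of the cone in Theorem 1 gives a facet of $F$ with slack vector $(\xi,0)$.

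Take $L=2^{\Omega(n)}$. The system

$$\xi_j+\xi_j'=\xi_0\qquad(1\le j\le L)$$

defines the cone over an $L$-dimensional cube, and thus gives $2^L$ facets. A polyhedron has at least as many facets as any of its faces, which proves the lower bound in (a). The system

$$\xi_j'=\xi_j,\qquad \xi_{j+1}=\xi_j+\xi_j'\qquad(0\le j<L) \tag{2}$$

defines a single ray, and thus gives a facet of spread $2^L$. Proposition 1 yields the lower bounds in (b) and (c).

For the upper bounds, $P(G)$ has 0–1 vertices and its extreme rays are the $N$ unit vectors. So it has at most $(2^N+N)^N$ facets, and by Cramer's rule these have integral coefficients at most $N!$. Proposition 2 then bounds the rank. The bounds pass to $P^*(G)$ and $Q^*(G)$ on adding the equation $1x=\chi(G)$. □

By Proposition 1, part (c) remains true after adding any family of valid integral inequalities whose coefficients have a number of digits polynomial in $n$. This includes all the inequalities proposed in [13].

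## 5. Upper bounds for 3-colorable graphs

From now on $\chi(G)=3$, and a *coloring* is a partition of $E$ into three perfect matchings. The colorings are the edges of a hypergraph on the perfect matchings. Let $\tau(G)$ be the least number such that each connected component of this hypergraph has a set of at most $\tau(G)$ matchings meeting all its colorings.

**Proposition 6.** *The rank of $Q^*(G)$ is $O(n^2\tau(G))$.*

**Proof.** The polytope $P^*(G)$ is the section $1x=3$ of the cone generated by the colorings. Matchings in no coloring have $x_M=0$, and on the other coordinates the cone is the product of the cones of the components.

Fix a component, with coloring-matching incidence matrix $W$ and a set $S$ of at most $\tau=\tau(G)$ matchings meeting all its colorings. Its cone is defined by the inequalities $\pi x\ge0$, where $\pi$ ranges over the vertices of $\{\pi: W\pi\ge0,\ -1\le\pi\le1\}$. Such a vertex solves a nonsingular square system with data $0,\pm1$, and each equation has at most two variables outside $S$.

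Choose a nonsingular square submatrix on all the columns outside $S$. Its inverse is half-integral with bounded entries. Indeed, view its columns as nodes and its rows as edges or loops. Each component is a tree plus one row. The tree expresses each variable as plus or minus a root variable, up to terms from the right-hand side, and the root then has coefficient $\pm1$ or $\pm2$ in the extra row.

Eliminating the variables outside $S$ and multiplying by 2 leaves a nonsingular integral system of order at most $\tau$ with entries $O(N)$. The absolute value $D$ of its determinant is $2^{O(n\tau)}$, and $2D\pi$ is integral.

Thus $P^*(G)$ is defined by $1x=3$ and integral inequalities $\pi x\ge0$ of height at most $H=2^{O(n\tau)}$. For each of them, $\pi x+4H\cdot 1x\ge12H$ is valid for $P(G)$, since all its coefficients are at least $3H$. It agrees with $\pi x\ge0$ when $1x=3$. Now apply Proposition 2. □

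The *prism* on $n=2k$ nodes consists of two copies of a circuit of length $k$, with corresponding nodes joined by *rungs*. A *position* is a pair of corresponding circuit edges.

**Theorem 3.** *If $\chi(G)=3$, then $Q^*(G)$ has rank $O(n^23^{n/4})$. If $G$ is a prism, it has rank $O(n^22^{n/3})$.*

**Proof.** A connected simple 3-regular graph on $2k$ nodes has at most 3, 6, 9, 13 perfect matchings for $k=2,3,4,5$, respectively. For $k\ge6$ it has at most $4F_{k-1}$, where $F_5=5, F_6=8,\dots$ are the Fibonacci numbers, see Horak and Kim [11]. The only graph on six nodes besides $K_{3,3}$ is the prism, which has four. So every component of $G$ on $\nu$ nodes, other than $K_{3,3}$, has at most $3^{\nu/4}$ perfect matchings.

The two colorings of $K_{3,3}$ have no matching in common. Hence a component of the hypergraph uses only three perfect matchings of each copy of $K_{3,3}$. It follows that $\tau(G)\le3^{n/4}$.

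In a prism, at most four perfect matchings contain no rung. Every other one consists of a set of pairwise nonconsecutive positions and the rungs at the remaining nodes. A coloring by three matchings of this form has a member with at least $k/3$ positions. There are at most $\binom{k-j+1}{j}\le2^{k-j+1}$ sets of $j$ nonconsecutive positions. Summing over $j\ge k/3$ gives $\tau(G)=O(2^{2k/3})$. □

## 6. Lower bounds for 3-colorable graphs

To reach these bounds, we let most of $G$ store an address for each doubling step of (2), and we reuse a small number of switches.

Fix a coloring of $G$ with its classes numbered 1, 2, 3. A *block* is a subgraph of $G$. A *state* of a block is an ordered partition $(S_1,S_2,S_3)$ of its edges that forms a proper coloring together with the fixed colors elsewhere. Node-disjoint blocks and switches can be set independently. An *$i$-step* passes from a state to any state with the same class $S_i$.

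A set of states is a *code* if the first class of one member, the second class of another and the third class of a third partition the block only when the three members coincide. It has *diameter* at most $\delta$ if any two members are joined by at most $\delta$ steps. The intermediate states need not belong to the code.

**Proposition 7.** *There is a constant $c$ such that the following holds for all integers $q\ge g\ge2$ and $\delta\ge2$. Suppose that $G$ has $g+60$ blocks, each with a code of size $q$ and diameter at most $\delta$, and $t\ge c+\log\delta$ switches of each of the three types, all pairwise node-disjoint. Then some face of $P^*(G)$ has a facet of spread $2^L$, where $L=q^g$.*

**Proof.** *Addresses.* Write $[q]=\{1,\dots,q\}$ and identify each code with $[q]$. List $[q]^g$ as $u_0,\dots,u_{L-1}$ so that consecutive words differ in one place. At most $(gq)^5\le q^{10}$ words lie within Hamming distance 5 of a given word. We can therefore choose labels $\lambda(u)\in[q]^{10}$ greedily so that distinct words at distance at most 5 have different labels.

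For $1\le j<L$, *stage* $j$ is the following list of 61 words of length $g+60$. Begin with $u_j$ followed by six copies of $\lambda(u_{j-1})$, and overwrite the copies by $\lambda(u_j)$, one place at a time from left to right. Concatenate the stages and call the first $L$ words $z_0,\dots,z_{L-1}$. Consecutive words differ in at most one place. Moreover,

$$\text{if } z_a \text{ and } z_b \text{ differ in at most three places, then } |a-b|<122. \tag{3}$$

To see this, let the two words belong to stages $j$ and $j'$. Each has at most one partly overwritten copy, so one of the six copies is complete and equal in both. Thus $\lambda(u_i)=\lambda(u_{i'})$ for some $i\in\{j-1,j\}$ and $i'\in\{j'-1,j'\}$. The distance from $u_i$ to $u_{i'}$ is at most 5. Hence $i=i'$ and $|j-j'|\le1$.

*A chain.* A *doubler* is the graph $\Gamma(B)$ for the system (2) with a single doubling step. Call its parts $X,Y,Z$, in the order nodes, arcs, circuits. Each variable has a *port*, the 4-circuit between $\{a_j,b_j\}$ and $\{e_j,e_j'\}$. The port of $\xi_0$ is the input and that of $\xi_1$ is the output.

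A *wire* consists of disjoint pairs of nodes $V_0,\dots,V_{3\delta+1}$, lying cyclically in $X,Y,Z$, with $V_j$ completely joined to $V_{j+1}$ and $V_{j+2}$. Each three consecutive pairs span an octahedron. Take doublers $D_0,\dots,D_{L-1}$. Join $D_a$ to $D_{a+1}$ by a wire whose first two pairs are the output of $D_a$ and whose last two pairs are the input of $D_{a+1}$.

Call the resulting graph $\Gamma$, and call its doublers and octahedra *cells*. Every triangle lies in a cell and every edge lies in a triangle. Consecutive cells share a 4-circuit, and other pairs of cells share no edge. Edges between $X$ and $Y$, $Y$ and $Z$, and $Z$ and $X$ have *kinds* 1, 2 and 3, respectively. The shared circuits along a wire have kinds $1,2,3,1,\dots,1$.

*A facet of $T(\Gamma)$.* Number the nodes of each pair 0 and 1, with $b_j$ and $e_j'$ numbered 1 in a port. In each octahedron call the triangles 000 and 111 special, and keep the special triangles of the doublers.

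Suppose that all other triangles have value 0 under weights $\pi$. In a wire let

$$\Delta_j=\pi(00)-\pi(01)-\pi(10)+\pi(11)$$

be the alternating sum on the circuit between $V_j$ and $V_{j+1}$. By (1), at a port this is the value of the corresponding variable. In the octahedron on $V_j,V_{j+1},V_{j+2}$, take the alternating sum of the values of the four triangles through a node of $V_{j+2}$. It equals both $\Delta_j$ and the value of the special triangle through that node. A node of $V_j$ gives $\Delta_{j+1}$ in the same way. So both special triangles have value $\Delta_j=\Delta_{j+1}$.

Consequently the vector of values is determined up to a scalar. If the input of $D_0$ is 1, then the input of $D_a$ is $2^a$, and the special values range from 1 to $2^L$.

These values can be realized in each cell separately. For a doubler, use Proposition 5. For an octahedron with special value $\xi$, give weight $\xi/3$ to edges with equally numbered ends and $-\xi/6$ to the others.

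On a shared circuit the two weightings have the same alternating sum. So they differ by $p(u)-p(v)$ on each edge $uv$, for some function $p$ on the nodes, where edges are directed $X\to Y\to Z\to X$. Adding such differences throughout a cell changes no value. We can therefore adjust the cells one after another until the weights agree. Thus the nonnegative affine functions on $T(\Gamma)$ that vanish at the nonspecial triangles form a single ray. It gives a facet of spread $2^L$.

*The embedding.* Let *segment* $a$ consist of $D_a$ and the wire leaving it, if any. We assign to each cell a state of every block. The doubler $D_a$ receives the states named by $z_a$. Along the next wire, at most one block must change state, which takes at most $\delta$ steps. Perform these in order, each $i$-step on crossing a shared circuit of kind $i$. An edge of kind $i$ now determines class $i$ in every block, even if it belongs to two cells.

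Number the nodes of $\Gamma$ consecutively along the chain and reduce the numbers modulo $2^t$. If $c$ is large enough, the residues are distinct on any 122 consecutive segments. Read the residues in $X,Y,Z$ as the switch settings $\alpha,\beta,\gamma$ of Proposition 3. Each edge $e$ of kind $i$ then determines a perfect matching $M(e)$ of $G$. It consists of class $i$ in the blocks, class $i$ in the switches as set by the ends of $e$, and the fixed class $i$ elsewhere. Every triangle of $\Gamma$ gives a coloring.

Conversely, suppose that $M(e_1),M(e_2),M(e_3)$ cover $E$, and hence partition it. As in Proposition 3, the three edges have different kinds and agree on the residues in each part. Let $e_i$ lie in segment $a_i$. In all blocks but at most one, $M(e_i)$ is a class of the state named by $z_{a_i}$. By the definition of a code, the three words $z_{a_i}$ agree outside at most three places. By (3), the three edges lie in 122 consecutive segments. Equal residues therefore belong to equal nodes, and the edges form a triangle.

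Finally, if $M(e)=M(e')$, then $e'$ can replace $e$ in a triangle, so $e=e'$. Setting to zero the variables of all other matchings thus exhibits $T(\Gamma)$ as a face of $P^*(G)$. □

Large codes are supplied by the hashing argument of Coppersmith and Winograd [5], which we include in the form needed here.

**Proposition 8.** *For $i=1,2,3$ let $\mathcal S_i$ be a family of edge sets of a block, and let $\Omega$ consist of all states with $S_i\in\mathcal S_i$ for each $i$. Suppose that, for each $i$, no set is the $i$-th class of more than $d$ members of $\Omega$, where $d\ge2$. Then $\Omega$ contains a code of size at least $|\Omega|\,d^{-1}2^{-O(\sqrt{\log d})}$.*

**Proof.** Choose a prime $p$ with $6d<p\le12d$. By Behrend [2], there is a set $J$ of $p\,2^{-O(\sqrt{\log p})}$ residues modulo $p$ in which $x+y=2z$ implies $x=y=z$. Choose $a$, $b$ and a weight $w_e$ for every edge of the block independently and uniformly modulo $p$. Put

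$$h_1=a+w(S_1),\qquad h_2=b+w(S_2),\qquad h_3=\tfrac12\big(a+b+w(\bar S_3)\big),$$

where $\bar S_3$ is the complement of $S_3$ in the block. Each $h_i$ depends on the state only through $S_i$, and $h_1+h_2=2h_3$.

A member of $\Omega$ *survives* if all three numbers lie in $J$, in which case they are equal. This has probability $|J|/p^2$ and is independent of $w$. A different member with a common class can then survive only if it has the same three numbers, which imposes a nontrivial linear equation on $w$. So, with conditional probability at least $1-3d/p\ge1/2$, a survivor has no class in common with another survivor.

For some choice there are at least $|\Omega||J|/(2p^2)$ such isolated survivors. If classes taken from three of them partition the block, they form a surviving member of $\Omega$. It has a class in common with each of the three, and hence equals each of them. □

**Theorem 4.** *If $G$ consists of $n/4$ disjoint copies of $K_4$, then $Q^*(G)$ has rank $3^{n/4+o(n)}$. If $G$ is a prism, then $Q^*(G)$ has rank $2^{n/3+o(n)}$. Both statements remain true when the odd circuit constraints are added.*

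**Proof.** The upper bounds are Theorem 3. For the lower bounds we apply Propositions 7 and 1 with $g=\lfloor\sqrt n\rfloor$ and $t=\lceil c+2\log n\rceil$.

In the first graph, use $3t$ copies of $K_4$ for the switches. Form $g+60$ blocks of $h$ copies each, with $h$ as large as possible. Then $gh=n/4-o(n)$. A block has $6^h$ states, and each class occurs in $2^h$ of them. Every permutation of three colors is the product of a subsequence of $(12),(23),(12)$, so any two states are joined by three steps. Proposition 8 gives codes of size $q=3^{h-o(h)}$, and $q^g=3^{n/4-o(n)}$.

In a prism, color the positions with three colors so that consecutive ones differ, and give each rung its missing color. A position whose two neighbors have equal colors forms a switch together with its two rungs. Begin with $t$ repetitions of $121\,313\,232$ and complete the coloring greedily. The middle positions of the triples give the required switches.

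From the remaining positions form $g+60$ blocks, each consisting of $h$ consecutive positions and their $h+1$ rungs, with a fixed position on each side. We can take $gh=n/2-o(n)$. In a block, color the first $h-1$ positions successively, with two choices each. The last position can always be colored. By the law of large numbers for this Markov chain, there is an $\ell=h/3+o(h)$ such that at least $2^{h-2}$ of the resulting sequences use each color at most $\ell$ times.

Let $\Omega$ be the set of all states in which each class consists of at most $\ell$ positions and some rungs. Once one class is known, there remain at most $\ell+1$ intervals, each with at most two colorings. Proposition 8 with $d=2^{\ell+1}$ gives a code of size $2^{2h/3-o(h)}$.

Record each member by the $h+1$ differences $\pm1$ modulo 3 between consecutive colors, including the two fixed positions. Keep the members with the most frequent number of positive differences, losing a factor of at most $h+2$. Exchanging two adjacent unequal differences recolors one position and its rungs, and leaves one class unchanged. So the remaining code has diameter at most $(h+1)^2\le n^2$. We obtain $q=2^{2h/3-o(h)}$ and $q^g=2^{n/3-o(n)}$. □

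For disjoint copies of $K_4$ we have $N=3^{n/4}$, so the rank is $N^{1+o(1)}$. Prisms with $n$ divisible by 4 are bipartite, and thus have exponential rank although they have no odd circuit constraints at all.

These bounds concern the whole polyhedron. They do not imply that the chromatic index itself needs many rounds. By Proposition 2, only inequalities with exponentially long coefficients can need exponentially many.

The rank bounds are also specific to rounding. If $\chi(G)=3$ and $f_1,f_2,f_3$ are the edges at a node, the $9n/2$ sums $\sum\{x_M: e,f_i\in M\}$ lie between 0 and 1 on $Q^*(G)$, and $x$ is integral when they all are. Convexifying on them one at a time therefore gives $P^*(G)$, see Balas [1].

Finally, the assumption $\chi(G)=4$ in the last part of Theorem 2 cannot be dropped, since $P^*(G)$ is a point when $G$ has a unique 3-coloring. We do not know the rank of $Q^*(G)$ for the random 3-regular graphs tested in [13].

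## References

[1] E. Balas, "Disjunctive programming", *Ann. Discrete Math.* **5**, 3–51 (1979).

[2] F.A. Behrend, "On sets of integers which contain no three terms in arithmetical progression", *Proc. Nat. Acad. Sci. USA* **32**, 331–332 (1946).

[3] L.J. Billera and A. Sarangarajan, "All 0-1 polytopes are traveling salesman polytopes", *Combinatorica* **16**, 175–188 (1996).

[4] V. Chvátal, W. Cook and M. Hartmann, "On cutting-plane proofs in combinatorial optimization", *Linear Algebra Appl.* **114/115**, 455–499 (1989).

[5] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions", *J. Symbolic Comput.* **9**, 251–280 (1990).

[6] J.A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs", *SIAM J. Optim.* **17**, 806–821 (2006).

[7] K. Edwards, A. Girão, J. van den Heuvel, R.J. Kang, G.J. Puleo and J.-S. Sereni, "Extension from precoloured sets of edges", arXiv:1407.4339, version of May 2018.

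[8] F. Eisenbrand and A.S. Schulz, "Bounds on the Chvátal rank of polytopes in the 0/1-cube", *Combinatorica* **23**, 245–261 (2003).

[9] N. Eriksson, S.E. Fienberg, A. Rinaldo and S. Sullivant, "Polyhedral conditions for the nonexistence of the MLE for hierarchical log-linear models", *J. Symbolic Comput.* **41**, 222–233 (2006).

[10] P. Hansen, M. Labbé and D. Schindl, "Set covering and packing formulations of graph coloring: Algorithms and first polyhedral results", *Discrete Optim.* **6**, 135–147 (2009).

[11] P. Horak and D. Kim, "Connected cubic graphs with the maximum number of perfect matchings", *J. Graph Theory* **99**, 671–690 (2022).

[12] J. Lee and J. Leung, "A comparison of two edge-coloring formulations", *Oper. Res. Lett.* **13**, 215–223 (1993).

[13] G.L. Nemhauser and S. Park, "A polyhedral approach to edge coloring", *Oper. Res. Lett.* **10**, 315–322 (1991).

[14] T. Rothvoß and L. Sanità, "0/1 polytopes with quadratic Chvátal rank", *Oper. Res.* **65**, 212–220 (2017).

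[15] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[16] V.G. Vizing, "On an estimate of the chromatic class of a *p*-graph", *Diskret. Analiz.* **3**, 25–30 (1964).
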